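# When Do Positive Coefficients Help? A Dichotomy for PAC Learning One-Hidden-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian marginals, one-hidden-layer ReLU networks are much easier to learn when their output coefficients are positive. We ask which other activations behave this way when the hidden weight vectors may have any length. For smooth rectifiers with bounded biases, we show that the answer depends on whether an explicit integral transform of the activation has a real zero. If it has none, and the second derivative is nonzero at the permitted biases, then positive networks of width $k$ on $\mathbb R^d$ are learnable from $\mathrm{poly}(d,k,1/\epsilon)$ noisy samples, in time polynomial in $d$. The degree of the polynomial does not depend on $k$, but it can be arbitrarily large depending on the activation. If the transform has a zero, we prove a $d^{\Omega(k)}$ correlational Statistical Query (SQ) lower bound for positive networks, and we rule out polynomial tolerance for general SQ algorithms. For GELU, the transition occurs when the biases are allowed to exceed $\sqrt2$. With unrestricted biases we classify all Lipschitz activations: positivity helps exactly for the convex and the concave ones.

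## 1 Introduction

### 1.1 Background and Motivation

Many provable algorithms for learning shallow networks assume that the output coefficients are positive. Diakonikolas, Kane, Kontonis and Zarifis [DKKZ20] showed how much this assumption matters for ReLUs under the Gaussian distribution. They learn positive combinations of $k$ ReLUs from $\tilde O(d)\,\mathrm{poly}(k/\epsilon)$ samples in time $\mathrm{poly}(d/\epsilon)+(k/\epsilon)^{O(k^2)}$. For signed combinations they prove a correlational SQ lower bound of $d^{\Omega(k)}$.

Their lower bound applies to essentially every non-polynomial activation. Their algorithm extends to activations with a positive second Hermite coefficient, but the analysis takes the weight vectors to have unit length. For the ReLU this costs nothing. For a non-homogeneous activation, each length gives a differently shaped neuron, and neurons of different shapes can cancel even when their coefficients are positive. This leads to our question:

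*For which activations do positive coefficients make a network easier to learn?*

**Definition 1.1 (Positive Networks).** For an activation $\phi$ and a set $I\subseteq\mathbb R$ of permitted biases, the class $\mathcal C_k^+(\phi,I)$ consists of the functions
$$f(x)=c+\sum_{i=1}^k\alpha_i\,\phi(\langle w_i,x\rangle+b_i),\qquad c\in\mathbb R,\quad \alpha_i\ge0,\quad w_i\in\mathbb R^d,\quad b_i\in I .$$

The choice $I=\{0\}$ gives the bias-free neurons of [DKKZ20].

**Definition 1.2 (PAC Learning).** The learner receives independent pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and $y=f(x)+\xi$. The noise $\xi$ is independent of $x$, has mean zero and variance $\sigma^2$, and is $O(\sigma)$-subgaussian. With probability at least $2/3$, the learner must output $h$ with
$$\mathbf E[(f-h)^2]\le\epsilon^2(\mathbf{Var}[f]+\sigma^2).$$
Learning to *additive* error $\epsilon$ means $\mathbf E[(f-h)^2]\le\epsilon^2$.

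### 1.2 Our Results

Our main dichotomy concerns the following class, which contains softplus, GELU, SiLU and Mish.

**Definition 1.3 (Smooth Rectifiers).** A *smooth rectifier* is a $C^2$ function $\phi$ with $\phi'$ and $\phi''$ bounded, such that $\phi'$ has limits at $\pm\infty$ and $J:=\phi'(+\infty)-\phi'(-\infty)>0$. We set
$$\rho_b(t)=\phi'(b+t)-\phi'(b-t),\qquad \Lambda(\beta,b)=\int_0^\infty\rho_b(t)\,t^{-\beta}\,dt\quad(1<\beta<2).$$

The integral converges because $|\rho_b(t)|=O(\min(t,1))$. If $\phi''$ is integrable, then $(\beta-1)\Lambda(\beta,b)=\int_{\mathbb R}\phi''(t)|t-b|^{1-\beta}dt$. So $\Lambda$ is a power-law average of the curvature of $\phi$ around $b$.

For statements that do not involve the width, put $\nu(a)=\min(a,a^2)$. The *size* of a network is $\sum_i\alpha_i\nu(\|w_i\|)$, which is at most its path norm $\sum_i\alpha_i\|w_i\|$. An instance is *normalized* if its size, $\mathbf{Var}[f]$ and $\sigma$ are all at most $1$. Throughout, implied constants and polynomials may depend on $\phi$ and $I$.

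**Theorem 1.4 (Learner).** *Let $\phi$ be a smooth rectifier and let $I$ be compact, with $\phi''\neq0$ on $I$. Suppose that $\Lambda$ has no zero in $(1,2)\times I$. Then there is an even integer $m=m(\phi,I)$ such that:*

*(a) $\mathcal C_k^+(\phi,I)$ is learnable from $\tilde O(d^{m/2})\,\mathrm{poly}(k/\epsilon)$ samples in time $\mathrm{poly}(dk/\epsilon)+(k/\epsilon)^{O(k)}$.*

*(b) Normalized instances of any width are learnable to additive error $\epsilon$ from $\tilde O(d^{m/2})\,\mathrm{poly}(1/\epsilon)$ samples in time $\mathrm{poly}(d)+2^{\mathrm{poly}(1/\epsilon)}$.*

Once the labels are centered and scaled, the algorithm needs only correlational queries of tolerance $1/\mathrm{poly}(dk/\epsilon)$. A single zero of $\Lambda$ makes such guarantees impossible.

**Theorem 1.5 (SQ Lower Bounds).** *Let $\phi$ be a smooth rectifier with $\Lambda(\beta,b)=0$ for some $(\beta,b)\in(1,2)\times I$. For large $d$, the following hold for learners that make $2^{o(\sqrt d)}$ queries.*

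*(a) For each fixed $k\ge2$, a correlational SQ learner for $\mathcal C_k^+(\phi,I)$ with $\epsilon=1/2$ and $\sigma=0$ needs tolerance $O(d^{-(k-1)/8})$.*

*(b) For each $r$ there are constants $k$ and $C$ such that a general SQ learner for $\mathcal C_k^+(\phi,I)$, with $\mathcal N(0,1)$ noise and any $\epsilon\le1/C$, needs tolerance at most $C(d^{-r/8}+\epsilon^r)$.*

*(c) Suppose also that $\rho_b-J$ is integrable on $(0,\infty)$. For each small fixed $\epsilon$, a correlational SQ learner for normalized instances with additive error $\epsilon$ needs tolerance $d^{-\Omega(\epsilon^{-1/4})}$.*

By part (b), there is no exponent $c$ for which tolerance $(\epsilon/d)^c$ works at every constant width. The dichotomy therefore holds for general SQ algorithms as well as correlational ones.

The criterion is easy to apply. As $\beta\downarrow1$ we have $\Lambda(\beta,b)\to+\infty$. If $\phi''(b)<0$, then $\Lambda(\beta,b)\to-\infty$ as $\beta\uparrow2$. So one permitted bias with $\phi''(b)<0$ already produces a zero.

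**Corollary 1.6 (Threshold for GELU).** *Let $\phi(t)=t\,\Pr[\mathcal N(0,1)\le t]$ and $I=[-B,B]$. If $B<\sqrt2$, the conclusions of Theorem 1.4 hold with $m=2$. If $B>\sqrt2$, all three conclusions of Theorem 1.5 hold.*

The unit-length convention is thus essential in [DKKZ20, Theorem 3.1]. The activation $1+\mathrm{GELU}(t+2)$ is nonnegative and Lipschitz, and its second Hermite coefficient is positive. Yet Theorem 1.5 applies to it with $I=\{0\}$.

On the easy side, no fixed number of moments serves all activations.

**Proposition 1.7 (Unbounded Exponents).** *For every $k\ge2$, some smooth rectifier with $I=\{0\}$ satisfies both the hypotheses of Theorem 1.4 and the conclusion of Theorem 1.5(a) for this $k$.*

When all biases are permitted, we need no regularity assumptions.

**Theorem 1.8 (Unrestricted Biases).** *Let $\phi$ be $1$-Lipschitz and $I=\mathbb R$.*

*If $\phi$ is convex or concave, then networks of path norm at most $1$, with $\sigma\le1$, are learnable to additive error $\epsilon$ from $\tilde O(d)\,\mathrm{poly}(1/\epsilon)$ samples in time $\mathrm{poly}(d/\epsilon)+(1/\epsilon)^{O(\min(k,\epsilon^{-4}))}$.*

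*Otherwise, conclusions (a) and (b) of Theorem 1.5 hold. They also hold for path norm at most $1$ and additive error, where the error in (a) becomes a constant depending on $k$.*

### 1.3 Our Techniques

Write $Z\sim\mathcal N(0,1)$. The algorithm of [DKKZ20] works because each neuron adds a positive semidefinite term to the degree-2 Chow matrix. We replace $Z^2-1$ by any even, mean-zero polynomial $p$ that correlates positively with *every* neuron $\phi(aZ+b)$. A combination of partial traces of Chow tensors is then positive semidefinite, and its top eigenvectors reduce the dimension.

The difficulty is to find one $p$ that works at all scales $a>0$. Integration by parts writes the correlation as $\int_0^\infty\rho_b(t)\,\omega(t/a)\,dt$, where $\omega$ is a polynomial times a Gaussian. Our hypothesis says that this integral is positive when $\omega$ is a power law. We build an $\omega$ that resembles a power law on every window of bounded multiplicative length, until it becomes so steep that only the left end of the window matters. Its exponent drifts slowly from one window to the next. We control the drift by writing $\omega$ as a Poisson average.

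For the lower bounds, a zero of $\Lambda$ gives a positive mixture of neurons of all scales that is exactly constant. Any part of this mixture is cancelled by the rest, so positive neurons can imitate negative ones. We deduce that positive networks are dense among even functions. Carathéodory's theorem then gives narrow networks with many vanishing moments. Brouwer's theorem gives networks whose *powers* also have vanishing moments, and under label noise these defeat general SQ algorithms.

### 1.4 Related Work

The running time for positive ReLU networks was improved in [DK20], and fully polynomial algorithms were recently found in [DDWZ26, Zhe26]. Liu and Yan [LY27] allow a few negative coefficients. In these works all neurons have the same shape. For signed ReLU networks, see the algorithms of [CKM22, DK24]. The published lower bounds we know for one-hidden-layer Gaussian networks, including [GGJKK20, DKKZ20, LZZ24], use coefficients of both signs. For tanh and the sigmoid the signs can be absorbed by symmetry, but a rectifier has no such symmetry.

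Several of our tools are borrowed.

- Partial-trace estimators appear in [HSSS16, DPLB24], and the hidden-direction method is from [DKS17].
- Step functions with vanishing moments were used for SQ lower bounds in [DKZ20]. The role of powers of the link function under large noise is studied in [DKLM26].
- The proof of Theorem 1.5(c) uses the planar construction of [DKKZ20]. The proof of Lemma 4.3 adapts the mollification argument of [LLPS93].
- Proposition 3.3 is an analogue of Poincaré's theorem that a polynomial positive on $[0,\infty)$ has a nonzero multiple with nonnegative coefficients [Poi83]. See [DE78] for convolution versions. Our multiplier must in addition be a polynomial times a Gaussian.

## 2 Preliminaries

**Notation.** We write $\gamma$ for the standard Gaussian density in any dimension, and $\|\cdot\|_q$ for the norm of $L^q(\gamma)$ or of a random variable. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\lesssim$ hides constants. We assume $\epsilon\le1/2$.

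The probabilists' Hermite polynomials are $\mathrm{He}_j$, and $h_j=\mathrm{He}_j/\sqrt{j!}$. For $g=\sum c_jh_j$ we have $\|g'\|_2^2=\sum jc_j^2$. For unit vectors $u,v$ we have $\mathbf E[h_j(\langle u,x\rangle)h_l(\langle v,x\rangle)]=\delta_{jl}\langle u,v\rangle^j$. Hence
$$\|g(\langle u,x\rangle)-g(\langle v,x\rangle)\|_2\le\|g'\|_2\,\|u-v\|.\tag{1}$$
Polynomials are dense in $L^q(\gamma)$ for $q<\infty$. A polynomial $P$ of degree $j$ satisfies the hypercontractive inequality $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\ge2$.

**Statistical queries.** A query of tolerance $\tau$ is a function $\chi(x,y)\in[-1,1]$. It is answered by any number within $\tau$ of $\mathbf E[\chi(x,y)]$. A *correlational* query asks in the same way for $\mathbf E[y\chi(x)]$, where $\|\chi\|_2\le1$.

## 3 Efficient Learning Algorithm

We prove a more general statement that involves no particular activation. Let $p$ be an even polynomial of degree $m$ with $\mathbf E[p(Z)]=0$. Constants in this section may depend on $p$.

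**Definition 3.1.** For $L>0$, a Lipschitz function $g:\mathbb R\to\mathbb R$ is *$(p,L)$-visible* if $|g'(t)-s|\le L(1+|t|)$ almost everywhere for some $s\in\mathbb R$, and
$$\mathbf{Var}[g'(Z)]\le L\cdot\mathbf E[g(Z)p(Z)].$$

Adding an affine function to $g$ does not affect this property.

**Theorem 3.2 (Learning Sums of Visible Ridge Functions).** *Let $f(x)=\sum_{i=1}^kg_i(\langle v_i,x\rangle)$, where the $v_i$ are unit vectors and $g_i$ is $(p,L_i)$-visible. Suppose that $\sum_iL_i$, $\mathbf{Var}[f]$ and $\sigma$ are at most $1$. Then $f$ can be learned to additive error $\epsilon$, with probability $9/10$, from $\tilde O(d^{m/2})\,\mathrm{poly}(1/\epsilon)$ samples in time $\mathrm{poly}(d/\epsilon)+(1/\epsilon)^{O(\min(k,\epsilon^{-4}))}$.*

The main step toward Theorem 1.4 is the existence of a suitable $p$.

**Proposition 3.3 (One Polynomial for All Scales).** *Under the hypotheses of Theorem 1.4, there is an even, mean-zero polynomial $p$ with*
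$$\mathbf E[\phi(aZ+b)\,p(Z)]\ge\nu(a)\qquad\text{for all }a>0,\ b\in I .$$

We first construct the weight described in Section 1.3.

**Lemma 3.4 (Slowly Drifting Exponent).** *Let $\lambda_*\ge1$ and $\delta>0$. There is a polynomial $P$ with positive coefficients such that, for $K(x)=P(x)e^{-x}$, the function $\lambda(x)=-xK'(x)/K(x)$ is nonnegative on $(0,\infty)$ and*
$$\big|\min(\lambda(x),\lambda_*)-\min(\lambda(x'),\lambda_*)\big|\le\delta\,\big(4+|\log(x/x')|\big)\qquad\text{for all }x,x'>0 .$$

*Proof.* Let $\varepsilon_x$ be the probability that a Poisson variable of mean $x$ falls outside $(x/2,2x)$. It decays exponentially in $x$, so there is $x_0\ge1$ with
$$(\lambda_*+x)(2x+1)^{\lambda_*}\frac{\varepsilon_x}{1-\varepsilon_x}\le\delta\qquad\text{for all }x\ge x_0.\tag{2}$$
Let $\ell(x)=0$ for $x\le x_0$, and $\ell(x)=\min(\lambda_*,\delta\log(x/x_0))$ for $x>x_0$. Fix an integer $M\ge2x_0e^{\lambda_*/\delta}$ and define
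$$\mu_n=\prod_{i=1}^n\frac{i}{i+\ell(i)},\qquad P(x)=\sum_{n=0}^M\mu_n\frac{x^n}{n!}.$$
Bernoulli's inequality gives $(n+1)^{-\lambda_*}\le\mu_n\le1$.

Let $\pi_x$ be the distribution on $\{0,\dots,M\}$ proportional to $\mu_nx^n/n!$. Since $n(\mu_{n-1}-\mu_n)=\ell(n)\mu_n$, differentiation gives
$$\lambda(x)=\mathbf E_{n\sim\pi_x}[\ell(n)]+x\,\pi_x(M).$$
This is nonnegative. It is also nondecreasing in $x$, because $\pi_x$ increases stochastically with $x$.

Let $x_0\le x\le M/2$. The bounds on $\mu_n$ show that $\pi_x$ has mass at most $(2x+1)^{\lambda_*}\varepsilon_x/(1-\varepsilon_x)$ outside $(x/2,2x)$. The point $M$ lies outside this interval. Inside it, $|\ell(n)-\ell(x)|\le\delta$. So (2) gives $|\lambda(x)-\ell(x)|\le2\delta$.

Since $\ell(x_0)=0$ and $\ell(M/2)=\lambda_*$, monotonicity now gives $|\min(\lambda(x),\lambda_*)-\ell(x)|\le2\delta$ for every $x>0$. Finally, $\ell$ is $\delta$-Lipschitz in $\log x$. ∎

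*Proof of Proposition 3.3.* Since $\Lambda$ has no zero, its limits at $\beta=1$ and $\beta=2$ show that $\Lambda>0$ and that $\phi''>0$ on $I$. By compactness, there are $T_0\ge2$ and $c>0$ such that, for all $b\in I$,
$$\rho_b(t)\ge ct\quad(0<t\le2/T_0),\qquad\qquad\rho_b(t)\ge c\quad(t\ge T_0).\tag{3}$$
Let $R=2\sup|\phi'|$, so that $|\rho_b|\le R$. The *exponent* of a positive function $\omega$ at $t$ is $-t\omega'(t)/\omega(t)$.

*Step 1: steep weights.* Put $t_1=2/T_0$. If $\omega$ has exponent at least $\beta_*-1\ge0$ throughout $[1/T_0,T_0]$, then
$$\int_{1/T_0}^{T_0}\rho_b\,\omega\ \ge\ \omega(t_1)\Big(c\int_{t_1/2}^{t_1}t\,(t_1/t)^{\beta_*-1}dt-RT_0\Big).$$
Fix $\beta_*\ge1$ large enough that the bracket is nonnegative.

*Step 2: power laws.* For $T\ge T_0$ let $\Lambda_T(\beta,b)=\int_{1/T}^T\rho_b(t)t^{-\beta}dt$. This is continuous in $(\beta,b)$ and, by (3), nondecreasing in $T$. As $T\to\infty$ it tends to $\Lambda(\beta,b)>0$ when $1<\beta<2$, and to $+\infty$ for all other $\beta$. By compactness, we can fix $T$ and $c_1>0$ with $\Lambda_T\ge c_1$ on $[-1,\beta_*]\times I$.

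*Step 3: the weight.* Fix $\eta\in(0,1)$ with $(T^\eta-1)RT^{\beta_*+1}\le c_1$. Apply Lemma 3.4 with $\lambda_*=(\beta_*+1)/2$ and $\delta=\eta/(8+8\log T)$, and put
$$\omega(t)=t\,K(t^2/2),\qquad p=-\omega'/\gamma .$$
Then $p$ is an even polynomial of mean zero. The exponent of $\omega$ at $t>0$ is $\beta(t)=2\lambda(t^2/2)-1\ge-1$.

For any $a>0$, the dilate $\omega_a(t)=\omega(t/a)$ has exponent $\beta(t/a)$. By the lemma, $\min(\beta(t/a),\beta_*)$ varies by at most $\eta$ over $t\in[1/T,T]$. We claim that
$$\int_{1/T}^T\rho_b\,\omega_a\ge0.\tag{4}$$
If the exponent exceeds $\beta_*$ somewhere in $[1/T,T]$, it is at least $\beta_*-1$ on the whole interval. Then (4) follows from Step 1 and (3). Otherwise, put $\beta_1=\beta(1/a)\in[-1,\beta_*]$. The ratio of $\omega_a(t)$ to $\omega_a(1)t^{-\beta_1}$ lies in $[T^{-\eta},T^\eta]$ on the interval. So the integral is at least $\omega_a(1)\big(c_1-(T^\eta-1)RT^{\beta_*+1}\big)\ge0$.

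*Step 4: conclusion.* We integrate by parts, use that $\omega$ is odd, and then apply (3) and (4):
$$\mathbf E[\phi(aZ+b)p(Z)]=\int_0^\infty\rho_b\,\omega_a\ \ge\ ca^2\int_0^{1/(aT)}t\,\omega(t)\,dt+ca\int_{T/a}^\infty\omega(t)\,dt .$$
The first term is $\gtrsim a^2$ for $a\le1$, and the second is $\gtrsim a$ for $a\ge1$. Multiplying $p$ by a constant finishes the proof. ∎

Next we turn $p$ into a matrix statistic. Write $p=\sum_jp_j\mathrm{He}_j$, where $j$ is even and $2\le j\le m$. On $\mathbb R^d$, define
$$Q(x)=\frac1{\gamma(x)}\sum_jp_j\,\nabla^2\Delta^{j/2-1}\gamma(x),$$
where $\nabla^2$ is the Hessian and $\Delta$ the Laplacian. For $p=\mathrm{He}_2$ this is $xx^T-I_d$.

For a unit vector $v$ and a polynomial $g$, integration by parts gives $\mathbf E[g(\langle v,x\rangle)Q(x)]=\mathbf E[g(Z)p(Z)]\,vv^T$. By density, the same holds for every $g\in L^2(\gamma)$. In the setting of Theorem 3.2, therefore,
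$$A:=\mathbf E[y\,Q(x)]=\sum_i\kappa_i\,v_iv_i^T,\qquad\kappa_i=\mathbf E[g_i(Z)p(Z)]\ge0.\tag{5}$$

Let $\bar g_i$ be $g_i$ with its Hermite components of degrees $0$ and $1$ removed, and let $\bar f=\sum_i\bar g_i(\langle v_i,x\rangle)$. Visibility gives
$$\|\bar g_i'\|_2^2\le L_i\kappa_i,\qquad\|\bar g_i'\|_2\lesssim L_i,\qquad|\bar g_i(t)|\lesssim L_i(1+t^2),\qquad\kappa_i\lesssim L_i.\tag{6}$$
Hence $\operatorname{tr}A\lesssim1$. The linear part of $f$ has norm at most $1$, so we also have $\|y-\mathbf E y\|_q\lesssim q$ for $q\ge2$. The following estimate is proved in Appendix A.

**Lemma 3.5 (Estimation).** *If $\|y\|_q\lesssim q$ for all $q\ge2$, then for $\zeta<1$ the average $\hat A$ of $yQ(x)$ over $\tilde O(d^{m/2}/\zeta^2)$ samples satisfies $\|\hat A-A\|\le\zeta$ with probability $0.99$.*

**Lemma 3.6 (Dimension Reduction).** *Suppose $\|\hat A-A\|\le\zeta$. Let $U$ be spanned by the eigenvectors of $\hat A$ with eigenvalue above $2\zeta$, and let $x_U$ be the projection of $x$ onto $U$. Then $\dim U\le\min(k,O(1/\zeta))$ and*
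$$\big\|\bar f-\mathbf E[\bar f\mid x_U]\big\|_2^2\lesssim\sqrt\zeta .$$

*Proof.* By Weyl's inequality, $A$ has at least $\dim U$ eigenvalues above $\zeta$. It is positive semidefinite, of rank at most $k$ and trace $O(1)$. This bounds $\dim U$.

Let $\Pi$ be the projection onto $U^\perp$. Then $\|\Pi A\Pi\|\le3\zeta$, so $\|\Pi A\Pi\|_F^2\le3\zeta\operatorname{tr}A\lesssim\zeta$. By the Gaussian Poincaré inequality on $U^\perp$, the squared error is at most $\mathbf E\|\Pi\nabla\bar f\|^2$. By (6) and two uses of Cauchy–Schwarz,
$$\mathbf E\|\Pi\nabla\bar f\|^2\le\sum_{i,j}|\langle\Pi v_i,\Pi v_j\rangle|\sqrt{L_i\kappa_iL_j\kappa_j}\le\Big(\sum_iL_i\Big)\Big(\sum_{i,j}\kappa_i\kappa_j\langle\Pi v_i,\Pi v_j\rangle^2\Big)^{1/2}\le\|\Pi A\Pi\|_F .\qquad∎$$

**Algorithm 1.** Here $C$ is a sufficiently large constant.

1. Draw one label and subtract it from all later labels. It is added back to the output.
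2. Estimate $\mathbf E[y]$ and $\mathbf E[yx]$ to error $\epsilon$. Let $h_{\rm aff}$ be the resulting affine function.
3. Estimate $A$ to error $\zeta=\epsilon^4$, and compute $U$ as in Lemma 3.6.
4. Let $\mathcal D$ consist of the functions $h_j(\langle u,x\rangle)$, for $2\le j\le\epsilon^{-2}$ and $u$ in an $\epsilon$-net of the unit sphere of $U$. For each $\chi\in\mathcal D$, use fresh samples to find $\hat c_\chi$ within $\epsilon^3$ of $\mathbf E[y\chi]$.
5. Minimize $\|\sum_\chi\theta_\chi\chi\|_2^2-2\sum_\chi\theta_\chi\hat c_\chi$ subject to $\sum_\chi|\theta_\chi|\le C/\epsilon$, to accuracy $\epsilon^2$. Output $h_{\rm aff}+\sum_\chi\theta_\chi\chi$.

*Proof of Theorem 3.2.* With probability $0.99$, Step 1 makes $|\mathbf Ey|\lesssim1$, and then $\|y\|_q\lesssim q$. Step 2 takes $O(d/\epsilon^2)$ samples, and Lemma 3.5 covers Step 3.

Let $r_iu_i$ be the projection of $v_i$ onto $U$, with $\|u_i\|=1$, and write $\bar g_i=\sum_{j\ge2}c_{ij}h_j$. Then
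$$\mathbf E[\bar f\mid x_U]=\sum_i\sum_{j\ge2}c_{ij}r_i^j\,h_j(\langle u_i,x\rangle),\qquad\sum_jjc_{ij}^2\lesssim L_i^2 .$$
Dropping the degrees above $\epsilon^{-2}$ changes the $i$-th summand by $O(\epsilon L_i)$ in $L^2$. By (1), so does moving $u_i$ to the net. The remaining coefficients have $\ell_1$-norm $O(L_i/\epsilon)$. Together with Lemma 3.6, this shows that some feasible point of Step 5 is within $O(\epsilon)$ of $\bar f$.

The functions in $\mathcal D$ are orthogonal to affine functions, so $\mathbf E[y\chi]=\mathbf E[\bar f\chi]$. On the feasible set, the objective therefore equals $\|\sum\theta_\chi\chi-\bar f\|_2^2-\|\bar f\|_2^2$ up to $O(\epsilon^2)$. So the output has error $O(\epsilon)$, and we rescale $\epsilon$.

For the cost, note that $|\mathcal D|\le\epsilon^{-2}(1/\epsilon)^{O(\dim U)}$. A function $\chi\in\mathcal D$ of degree $j$ has $\|\chi^2\|_2\le3^j$. Splitting according to whether $|y|$ exceeds a large multiple of $j$ gives $\mathbf E[y^2\chi^2]\lesssim j^2$. So medians of means carry out Step 4 with $\mathrm{poly}(1/\epsilon)\log|\mathcal D|=\mathrm{poly}(1/\epsilon)$ samples. Step 5 is a convex quadratic program whose Gram matrix is known exactly. ∎

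*Proof of Theorem 1.4.* The function $g(t)=\alpha\phi(at+b)$ satisfies
$$|g'(t)-\alpha a\phi'(b)|\lesssim\alpha a\min(1,a|t|)\lesssim\alpha\nu(a)(1+|t|).$$
Let $p$ be a large multiple of the polynomial in Proposition 3.3. Then $g$ is $(p,L)$-visible with $L=\Theta(\alpha\nu(a))$. Part (b) follows from Theorem 3.2 after scaling the labels by a constant.

For part (a), put $S^2=\mathbf{Var}[f]+\sigma^2=\mathbf{Var}[y]$. Apply (5) within the span of the weight vectors, which has dimension at most $k$. In that space $\operatorname{tr}Q$ has mean zero and $L^2$-norm $O(k^{m/4})$, by Appendix A. Hence
$$\sum_i\alpha_i\nu(\|w_i\|)\le\operatorname{tr}A=\mathbf E[f\operatorname{tr}Q]\lesssim k^{m/4}S .$$
It follows that $\|y-\mathbf Ey\|_4\lesssim k^{m/4}S$, so $\mathrm{poly}(k)$ samples determine $S$ within a factor $2$. Divide the labels by a large multiple of $k^{m/4}S$, and apply Theorem 3.2 with accuracy $\Theta(\epsilon k^{-m/4})$. ∎

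*Proof of the algorithmic part of Theorem 1.8.* By negating the labels we may assume that $\phi$ is convex. Then $g(t)=\alpha\phi(at+b)$ has a nondecreasing derivative bounded by $L=\alpha a$. Since $\Pr[Z>|t|]\le\sqrt{\pi/2}\,\gamma(t)$,
$$\mathbf{Var}[g'(Z)]\le2L\,\mathbf E|g'(Z)-g'(0^+)|=2L\int\Pr[Z>|t|]\,dg'(t)\le\sqrt{2\pi}\,L\,\mathbf E[g(Z)\mathrm{He}_2(Z)].$$
So Theorem 3.2 applies with $p=\sqrt{2\pi}\,\mathrm{He}_2$. ∎

## 4 Statistical Query Lower Bound

Let $e_b(t)=\phi(b+t)+\phi(b-t)-2\phi(b)$. Let $\mathcal K$ be the convex cone generated by all constants and all functions $t\mapsto e_b(at)$ with $a>0$ and $b\in I$. If $g\in\mathcal K$ uses $n$ of these functions, then $g(\langle v,x\rangle)\in\mathcal C_{2n}^+(\phi,I)$. We call $(\phi,I)$ *universal* if $\mathcal K$ is dense in the even functions of $L^q(\gamma)$ for every $2\le q<\infty$.

**Theorem 4.1 (Lower Bounds for Universal Pairs).** *If $\phi$ is Lipschitz and $(\phi,I)$ is universal, then conclusions (a) and (b) of Theorem 1.5 hold.*

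We first verify universality in our two settings. If it fails for some $q$, the Hahn–Banach theorem gives a nonzero even function $\psi$ in the dual of $L^q(\gamma)$ with
$$\mathbf E[\psi(Z)]=0,\qquad\mathbf E[e_b(aZ)\psi(Z)]\ge0\quad\text{for all }a>0,\ b\in I.\tag{7}$$
Since polynomials are dense, $\mathbf E[Z^j\psi(Z)]\ne0$ for some even $j\ge2$.

**Lemma 4.2.** *If $\phi$ is a smooth rectifier and $\Lambda(\beta,b)=0$ for some $(\beta,b)\in(1,2)\times I$, then $(\phi,I)$ is universal.*

*Proof.* We have $e_b'=\rho_b$ and $|e_b(t)|\lesssim\nu(|t|)$. For complex $z$ with $1<\operatorname{Re}z<2$, a change of variables and an integration by parts give
$$\int_0^\infty e_b(at)\,a^{-z-1}da=\frac{\Lambda(z,b)}{z}\,|t|^z.\tag{8}$$
Suppose that $\psi$ satisfies (7), and let $H(a)=\mathbf E[e_b(aZ)\psi(Z)]$. By Fubini's theorem,
$$\int_0^\infty H(a)\,a^{-z-1}da=\frac{\Lambda(z,b)}z\,\mathbf E\big[|Z|^z\psi(Z)\big].$$
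The right side vanishes at $z=\beta$. Since $H$ is continuous and nonnegative, $H\equiv0$. So the right side vanishes on the whole strip.

The function $\Lambda(\cdot,b)$ is holomorphic there. It is not identically zero, because it blows up as $z\downarrow1$. Hence $\mathbf E[|Z|^z\psi(Z)]$ vanishes on the strip and, by analytic continuation, for all $\operatorname{Re}z>0$. Taking $z=j$ gives a contradiction. ∎

**Lemma 4.3.** *If $\phi$ is Lipschitz and neither convex nor concave, then $(\phi,\mathbb R)$ is universal.*

*Proof.* Suppose that $\psi$ satisfies (7), and let $j$ be the least index with $M_j:=\mathbf E[Z^j\psi(Z)]\ne0$. Let $\tilde\phi$ be the convolution of $\phi$ with a smooth, compactly supported probability density. All its derivatives of positive order are bounded.

Since $\psi$ is even, (7) gives $\mathbf E[\phi(aZ+b)\psi(Z)]\ge0$ for all $b$. Averaging over $b$ and expanding as $a\to0$, we get
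$$0\le\mathbf E[\tilde\phi(aZ+b)\psi(Z)]=\frac{M_j}{j!}\,\tilde\phi^{(j)}(b)\,a^j+O(a^{j+1}).$$
So $M_j\tilde\phi^{(j)}\ge0$ everywhere. If $j=2$, then $M_j\tilde\phi$ is convex. If $j\ge4$, then $M_j\tilde\phi^{(j-2)}$ is convex and bounded, hence constant. In that case $\tilde\phi$ is a Lipschitz polynomial, hence affine, and again $M_j\tilde\phi$ is convex. Shrinking the support of the density shows that $M_j\phi$ is convex, a contradiction. ∎

Next we pass from approximation to exact moment matching.

**Lemma 4.4 (Vanishing Moments).** *Let $(\phi,I)$ be universal.*

*(i) For every $n\ge1$, some $g\in\mathcal K$ with at most $2n$ neurons has $\|g\|_2=1$ and is orthogonal to all polynomials of degree below $2n$.*

*(ii) For every $r\ge2$, some $g\in\mathcal K$ of mean $0$ and variance $1$ has $\mathbf E[g(Z)^l\,\mathrm{He}_j(Z)]=0$ for all $1\le l,j\le r$.*

*Proof.* (i) Map each $g\in\mathcal K$ to its Hermite coefficients of degrees $2,4,\dots,2n$. The image is a dense convex cone in $\mathbb R^n$, so it is all of $\mathbb R^n$. By Carathéodory's theorem for cones, $(0,\dots,0,1)$ is attained with at most $n$ generators. The odd coefficients vanish by parity. Subtract the mean and normalize.

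(ii) Define $\Theta(g)=(\mathbf E[g^l\,\mathrm{He}_j])_{l,j}\in\mathbb R^N$, where $1\le l\le r$ and $j\in[2,r]$ is even. This map is Lipschitz on bounded subsets of $L^{2r}(\gamma)$.

Lyapunov's theorem states that a finite-dimensional atomless vector measure has convex range. So we can partition $(0,\infty)$ into sets $S_1,\dots,S_r$ with $\int_{S_i}\mathrm{He}_j\,\gamma=\frac1r\int_0^\infty\mathrm{He}_j\,\gamma$ for all even $j\in[0,r]$. Put $g_0(t)=i$ for $|t|\in S_i$. Then $g_0$ is nonconstant and $\Theta(g_0)=0$.

The $N$ functions $l\,g_0^{l-1}\mathrm{He}_j$ are linearly independent. Indeed, a vanishing combination restricts to a polynomial identity on each $S_i$, because $S_i$ has positive measure, and the Vandermonde matrix $(i^{l-1})$ is invertible. Let $u_1,\dots,u_N$ be the dual basis in their span. Then
$$\Theta\Big(g_0+\sum_i\theta_iu_i\Big)=\theta+O(\|\theta\|^2).$$
Fix a small $\delta>0$ such that, for $\|\theta\|\le\delta$, the error term has norm at most $\delta/2$ and the variance of $g_0+\sum\theta_iu_i$ is bounded away from zero.

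Choose $G_0,G_i^+,G_i^-\in\mathcal K$ close in $L^{2r}(\gamma)$ to $g_0,u_i,-u_i$ respectively. The function
$$G_\theta=G_0+\sum_i\big(\max(\theta_i,0)\,G_i^++\max(-\theta_i,0)\,G_i^-\big)$$
lies in $\mathcal K$ and depends continuously on $\theta$. If the approximations are close enough, then $G_\theta$ is nonconstant and $\|\theta-\Theta(G_\theta)\|\le\delta$ whenever $\|\theta\|\le\delta$.

By Brouwer's theorem, $\theta\mapsto\theta-\Theta(G_\theta)$ has a fixed point, and there $\Theta(G_\theta)=0$. The conditions for odd $j$ hold by parity. Centering and scaling $G_\theta$ preserves all the conditions. ∎

We use two standard facts about hidden subspaces; see [DKS17] and [DKKZ20, Section 4].

**Fact 4.5.** *For $s\in\{1,2\}$ there is a set $\mathcal V$ of $2^{\Omega(\sqrt d)}$ matrices in $\mathbb R^{s\times d}$, each with orthonormal rows, such that $\|VW^T\|\le d^{-1/4}$ for distinct $V,W\in\mathcal V$. If $F\in L^2(\gamma)$ has no Hermite components of degrees $1,\dots,n-1$, then for such $V,W$,*
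$$|\mathbf{Cov}(F(Vx),F(Wx))|\le d^{-n/4}\,\mathbf{Var}[F].$$

**Fact 4.6.** *Consider $N$ targets such that no hypothesis is accurate for two of them. Let $D_1,\dots,D_N$ be vectors of norm at most $1$ in a Hilbert space, with $|\langle D_i,D_j\rangle|\le\tau^2/2$ for $i\ne j$. Suppose that each query is a vector $\chi$ of norm at most $1$ whose true value under target $i$ is $\mathrm{ref}(\chi)+\langle\chi,D_i\rangle$. Then learning with tolerance at least $\tau$ requires at least $(2N/3-1)\tau^2/4$ queries.*

A proof of Fact 4.6 is included in Appendix B.

*Proof of Theorem 4.1.* For (a), take $g$ from Lemma 4.4(i) with $n=\lfloor k/2\rfloor$, and let $f_V=g(Vx)$ for $V\in\mathcal V$. These functions have unit norm and pairwise correlations at most $d^{-(k-1)/4}$ in absolute value. For large $d$, no hypothesis is within $1/2$ of two of them. Apply Fact 4.6 with $D_V=f_V$ and $\mathrm{ref}=0$.

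For (b), we may assume $r\ge2$. Take $g$ from Lemma 4.4(ii), and let $k$ be its number of neurons. Since $g$ is Lipschitz, $\mathbf E[e^{\theta_0^2g^2}]\le2$ for some $\theta_0\in(0,1)$. Let $\theta=4\epsilon\le\theta_0$ and $f_V=\theta g(Vx)$. The allowed error is at most $\sqrt2\,\epsilon$, while distinct targets are at distance at least $4\epsilon$.

With respect to $\mathcal N(0,I_{d+1})$, the pair $(x,y)$ has density
$$R_V(x,y)=e^{yf_V(x)-f_V(x)^2/2}=\sum_{l\ge0}\frac{f_V(x)^l\,\mathrm{He}_l(y)}{l!}.$$
Its average over $x$ does not depend on $V$. Call this average $R_0$, and put $D_V=R_V-R_0$ and $\mathrm{ref}(\chi)=\langle\chi,R_0\rangle$. In $L^2(\mathcal N(0,I_{d+1}))$,
$$\langle D_V,D_W\rangle=\sum_{l\ge1}\frac{\theta^{2l}}{l!}\,\mathbf{Cov}\big(g(Vx)^l,\,g(Wx)^l\big).$$
We have $\sum_{l\ge1}\theta_0^{2l}\,\mathbf E[g^{2l}]/l!\le1$, so $\|D_V\|_2\le1$. For $V\ne W$, Fact 4.5 bounds the terms with $l\le r$ by $d^{-(r+1)/4}$ in total. The remaining terms total at most $(\theta/\theta_0)^{2r+2}$. Apply Fact 4.6 with $\tau=C(d^{-r/8}+\epsilon^r)$. ∎

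Lemma 4.2 and Theorem 4.1 prove parts (a) and (b) of Theorem 1.5. Lemma 4.3 and Theorem 4.1 prove the negative part of Theorem 1.8. For its last sentence, note that $g$ does not depend on $d$ or $\epsilon$. Scaling by a constant in (a), or taking $\epsilon$ small in (b), therefore brings the path norm below $1$.

*Proof of Theorem 1.5(c).* By the integrability assumption, $e_b(t)=J|t|+O(1)$. For $a_0\ge1$ define
$$\Psi(t)=\int_{a_0}^{2a_0}e_b(at)\,a^{-\beta-1}da=c\,a_0^{1-\beta}\big(|t|+O(1/a_0)\big),$$
where $c>0$ is a constant. By (8), $-\Psi$ is the same integral taken over $(0,\infty)\setminus[a_0,2a_0]$. Since $\int_0^\infty\nu(a)a^{-\beta-1}da<\infty$, both $\Psi$ and $-\Psi$ are positive mixtures of neurons of total size $O(1)$.

Let $n$ be even, let $u_j\in\mathbb R^2$ be the unit vector at angle $\pi j/n$, and put
$$F(z)=\sum_{j=0}^{n-1}(-1)^j\,\Psi(\langle u_j,z\rangle).$$
Then $F$ is a positive mixture of size $O(n)$. Rotation by $\pi/n$ negates $F$, so its angular frequencies are odd multiples of $n$. It is therefore orthogonal to all polynomials of degree below $n$.

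Let $\vartheta$ be the angle of $z$. The $n$-th Fourier coefficient of $|\cos\vartheta|$ has magnitude $\Theta(n^{-2})$, so
$$|\mathbf E[F(z)\cos n\vartheta]|=c\,a_0^{1-\beta}\big(\Theta(1/n)+O(n/a_0)\big).$$
If $a_0$ is a large multiple of $n^2$, this is $\gtrsim n^{-3}$.

The integral of an integrable $\mathbb R^N$-valued function against a positive measure is a nonnegative combination of at most $N$ of its values [Ric57]. We may thus replace $F$ by a positive network of width $O(n^2)$ with the same size, the same moments of degree below $n$, and the same correlation with $\cos n\vartheta$. Since $|e_b(at)|\lesssim\nu(a)(1+t^2)$, its $L^2$-norm is $O(n)$.

Dividing by $O(n)$ gives a normalized instance of $L^2$-norm $\gtrsim n^{-4}$. Choose $n=\Theta(\epsilon^{-1/4})$ so that this norm is at least $2\epsilon$. Then apply Facts 4.5 and 4.6 with $s=2$, as in part (a). ∎

## 5 Conclusions and Future Directions

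For a smooth rectifier, either one polynomial correlates positively with all of its neurons, or positive networks approximate every even ridge function. The real zeros of $\Lambda$ decide which, provided that $\phi''$ does not vanish at a permitted bias.

That borderline case remains open, and it includes GELU with $B=\sqrt2$. We also do not classify non-smooth or saturating activations with bounded biases. Two quantitative questions seem natural. Our proof of Theorem 1.5(b) gives no bound on $k$ in terms of $r$; does a polynomial suffice? And which activations on the easy side admit a fully polynomial algorithm, as the ReLU does?

## Appendix A: Omitted Proofs from Section 3

For a tensor $T$ of order $j$, the polynomial $\langle T,\nabla^j\gamma\rangle/\gamma$ has $L^2$-norm at most $\sqrt{j!}\,\|T\|_F$. We apply this to $T=I_d^{\otimes j/2}$, and to $T=u\otimes v\otimes I_d^{\otimes(j/2-1)}$ for unit vectors $u,v$. This gives
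$$\|\operatorname{tr}Q\|_2\lesssim d^{m/4},\qquad\|u^TQv\|_2\lesssim d^{(m-2)/4}.$$

*Proof of Lemma 3.5.* By hypercontractivity and Minkowski's inequality, the random variables $\|Qv\|$ and $\|Q\|_F$ have $L^q$-norms $O(q^{m/2}d^{m/4})$ and $O(q^{m/2}d^{(m+2)/4})$ respectively.

Let $Y_1,\dots,Y_n$ be independent copies of $yQ(x)-A$. Hölder's inequality gives $\|\mathbf E[Y_1^2]\|\lesssim d^{m/2}$. Taking $q=\Theta(\log n)$ gives
$$\big(\mathbf E\max_i\|Y_i\|^2\big)^{1/2}\lesssim(\log n)^{O(1)}d^{(m+2)/4}.$$
For independent, centered, symmetric $d\times d$ matrices, [Tro16] proves
$$\mathbf E\Big\|\sum_iY_i\Big\|\lesssim\sqrt{\log(2d)}\;\Big\|\sum_i\mathbf E[Y_i^2]\Big\|^{1/2}+\log(2d)\,\Big(\mathbf E\max_i\|Y_i\|^2\Big)^{1/2}.$$
Since $(m+2)/4\le m/2$, some $n=\tilde O(d^{m/2}/\zeta^2)$ makes $\mathbf E\|\hat A-A\|\le\zeta/100$. Markov's inequality finishes the proof. ∎

## Appendix B: Omitted Proofs from Section 4 and Examples

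*Proof of Fact 4.6.* Fix $\chi$, and let $S=\{i:\langle\chi,D_i\rangle>\tau\}$. Then
$$|S|^2\tau^2\le\Big\|\sum_{i\in S}D_i\Big\|^2\le|S|+|S|^2\tau^2/2,$$
so $|S|\le2/\tau^2$. The same holds for $-\chi$. Hence $\mathrm{ref}(\chi)$ is a valid answer for all but $4/\tau^2$ targets.

Let the oracle give this answer whenever it is valid, and fix the learner's randomness. After $t$ queries, all but $4t/\tau^2$ targets have produced the same transcript, and the resulting hypothesis is accurate for at most one of them. For a uniformly random target, the success probability is thus at most $(1+4t/\tau^2)/N$. ∎

*Proof of Corollary 1.6.* For GELU, $\phi''(t)=(2-t^2)\gamma(t)=\gamma(t)-\gamma''(t)$. If $B>\sqrt2$, then $\phi''(B)<0$, so $\Lambda(\cdot,B)$ has a zero. The function $\rho_B-J$ is integrable, so all of Theorem 1.5 applies.

For the other direction, put $s=\sqrt{1+a^2}$. Convolving Gaussian densities gives
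$$\mathbf E[\phi(aZ+b)\mathrm{He}_2(Z)]=a^2\,\mathbf E[\phi''(aZ+b)]=\frac{a^2}s\,\gamma(b/s)\Big(1+\frac1{s^2}-\frac{b^2}{s^4}\Big).$$
For $|b|\le B<\sqrt2$, the last factor is at least $1-B^2/2$, so the expression is $\gtrsim\nu(a)$. A multiple of $\mathrm{He}_2$ therefore satisfies the conclusion of Proposition 3.3, and the proof of Theorem 1.4 goes through with $m=2$. ∎

The same expression is positive at $a=1$, $b=2$. This justifies the remark on $1+\mathrm{GELU}(t+2)$ in Section 1.2.

*Proof of Proposition 1.7.* Let $\phi_0(t)=\mathrm{GELU}(t+2)$ and $n=\lfloor k/2\rfloor$. Since $\phi_0''(0)<0$, the pair $(\phi_0,\{0\})$ is universal. As in Lemma 4.4(i), there are finitely many scales whose vectors of Hermite coefficients of degrees $2,\dots,2n$ positively span $\mathbb R^n$.

Positive spanning is an open condition. So we can fix $\theta>0$ small enough that it persists for
$$\phi(t)=\phi_0(t)+\theta\sqrt{t^2+\delta^2},$$
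for every $\delta\in(0,1]$. For these smooth rectifiers, the proofs of Lemma 4.4(i) and Theorem 1.5(a) apply at width $k$.

The transform $\Lambda(\beta,0)$ of $\phi_0$ is positive on some interval $(1,\beta_1]$, and it is at least $-C/(2-\beta)$ on $[\beta_1,2)$. The added term contributes
$$2\theta\,\delta^{1-\beta}\int_0^\infty\frac{t^{1-\beta}}{\sqrt{1+t^2}}\,dt\ \ge\ \frac{\theta\,\delta^{1-\beta}}{2-\beta}.$$
For small $\delta$, the sum is therefore positive on all of $(1,2)$, and $\phi''(0)=\phi_0''(0)+\theta/\delta>0$. So $\phi$ satisfies the hypotheses of Theorem 1.4. ∎
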